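\documentclass[11pt, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm}
\usepackage{mathtools}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\ReLU}{ReLU}

\title{On the Expressive Power of Narrow Neural Networks:\\ A Proof by Cavalieri's Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In 2023 Jan Holstermann showed that ReLU-networks of width $2n_0+6$ and depth $O(k^{(n_0+1)^2})$ represent all compactly supported piecewise affine functions on $\mathbb{R}^{n_0}$ with $k$ linear regions \cite{Hol23}. As a consequence, wide shallow networks with compact support can be turned into deep narrow ones at polynomial cost.

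His proof triangulates the linear regions. Other routes go through the max-min representation theorem or through a decomposition into convex functions. Is any of this needed?

We show that it is not. The affine pieces of a function cut the space between its graph and height zero into convex cells, and the function is the signed sum of the vertical thicknesses of these cells. A narrow network evaluates this sum term by term. The resulting proof is short and self-contained. It gives width $n_0+2$ and depth $O(k^{n_0+2})$, and at width $2n_0+3$ it does not need compact support.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper gives a simple proof of the representation theorem behind the results of \cite{Hol23} on depth efficiency and Sobolev approximation. We keep the notation used there and write $\ReLU(y) \coloneqq \max\{0,y\}$.

\begin{definition}[\cite{Hol23}, Definition 1.1]
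A \textit{network} of design $\mathbf{n} = (n_0,n_1,\dots,n_L,1)$ consists of affine maps $A_i: \mathbb{R}^{n_i} \to \mathbb{R}^{n_{i+1}}$ for $i = 0,\dots,L$, where $n_{L+1} = 1$. It \textit{calculates} the function
\begin{align*}
    A_L \circ \ReLU \circ A_{L-1} \circ \cdots \circ \ReLU \circ A_0,
\end{align*}
with $\ReLU$ acting on each coordinate. Its \textit{depth} is the number $L$ of hidden layers and its \textit{width} is $\max\{n_1,\dots,n_L\}$.
\end{definition}

One can always add idle neurons, and one can append layers that pass on the output as $y = \ReLU(y) - \ReLU(-y)$. It therefore suffices to bound width and depth from above. Constants in $O(\cdot)$ depend only on $n_0$.

\begin{definition}[\cite{Hol23}, Definitions 1.4 and 1.5]
The \textit{linear regions} of $f: \mathbb{R}^{n_0} \to \mathbb{R}$ are the maximal connected open sets on which $f$ is affine. A continuous function is \textit{piecewise affine} if it has finitely many linear regions and their closures cover $\mathbb{R}^{n_0}$.
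\end{definition}

Linear regions need not be convex. The following is the theorem we are going to reprove.

\begin{theorem}[\cite{Hol23}, Theorem 1.13]
\label{thm:source}
If $f: \mathbb{R}^{n_0} \to \mathbb{R}$ is piecewise affine with compact support and $k$ linear regions, then some network of width $2n_0+6$ and depth $O(k^{(n_0+1)^2})$ calculates $f$.
\end{theorem}

The proof in \cite{Hol23} triangulates the linear regions, splits $f$ into one function per vertex and splits each of these into one function per edge.

Two shorter routes can be assembled from the literature. The first one writes $f$ as a difference of two convex functions with polynomially many pieces, as in \cite[Proposition 33]{Her23}, and applies Hanin's network of width $n_0+3$ for such differences on a cube \cite[Theorem 2]{Han19}. The second one starts from the theorem that $f$ is a maximum of minima of its affine pieces \cite{TM99, Ovc02}. One then bounds the number of minima \cite{CGR22} or rewrites the expression as a linear combination of maxima of at most $n_0+1$ pieces \cite{WS05, Kou23}. Each route rests on a structure theorem, whose proof follows $f$ from region to region and examines how one affine piece takes over from another.

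Our proof needs no such theorem. It does not subdivide the domain at all and uses only the following property of $f$.

\begin{definition}[compare \cite{PZ24}, Definition 5.5]
A function $f: \mathbb{R}^{n_0} \to \mathbb{R}$ is a \textit{continuous selection} of the affine functions $\ell_1,\dots,\ell_k$ if it is continuous and $f(x) \in \{\ell_1(x),\dots,\ell_k(x)\}$ for every $x$.
\end{definition}

By continuity, a piecewise affine function is affine on the closure of each linear region. If it has $k$ linear regions, it is thus a continuous selection of $k$ affine functions. Since $n_0+2 \leq (n_0+1)^2$, the next result contains Theorem \ref{thm:source}.

\begin{theorem}[sharper version of \cite{Hol23}, Theorem 1.13]
\label{thm:main}
Every continuous selection $f$ of $k$ affine functions on $\mathbb{R}^{n_0}$ is calculated by a network of width $2n_0+3$ and depth $2k(k+2)^{n_0+1}$. If $f$ has compact support, width $n_0+2$ suffices with the same depth.
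\end{theorem}

Figure \ref{fig:cells} shows the idea. The graphs of $\ell_0 \coloneqq 0$ and $\ell_1,\dots,\ell_k$ cut $\mathbb{R}^{n_0+1}$ into convex cells. Neither the graph of $f$ nor the graph of $0$ enters a cell, so each cell lies between these two graphs either entirely or not at all. Measuring lengths on the vertical line through $x$ gives
\begin{align}
\label{eq:idea}
    f(x) = \sum_{S} \pm \ReLU\Big(\min_{i \in S} \ell_i(x) - \max_{j \notin S} \ell_j(x)\Big).
\end{align}
There is one summand for each cell between the two graphs, and $S$ lists the hyperplanes above that cell.

\begin{figure}[ht]
    \centering
    \begin{tikzpicture}[scale=1]
    \fill[blue!12] (0,0) -- (2,2) -- (3,1) -- (2,0) -- cycle;
    \fill[red!15] (2,0) -- (3,1) -- (4,0) -- cycle;
    \fill[green!15] (4,0) -- (3,1) -- (4,2) -- (6,0) -- cycle;
    \draw[gray, dashed] (-1,0) -- (7,0);
    \draw[gray, dashed] (-0.6,-0.6) -- (3.4,3.4);
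    \draw[gray, dashed] (0.6,3.4) -- (4.6,-0.6);
    \draw[gray, dashed] (1.4,-0.6) -- (5.4,3.4);
    \draw[gray, dashed] (2.6,3.4) -- (6.6,-0.6);
    \draw[blue, very thick] (-1,0) -- (0,0) -- (2,2) -- (3,1) -- (4,2) -- (6,0) -- (7,0);
    \node[blue] at (0.8,1.3) {$f$};
    \draw[thick] (2.5,0) node[below] {$x$} -- (2.5,1.5);
    \filldraw (2.5,0) circle (1.3pt);
    \filldraw (2.5,0.5) circle (1.3pt);
    \filldraw (2.5,1.5) circle (1.3pt);
    \end{tikzpicture}
    \caption{$f$ as the sum of the vertical thicknesses of three cells}
    \label{fig:cells}
\end{figure}

We are not aware of an earlier use of \eqref{eq:idea} for this problem, but its ingredients are known. The arrangement of the graphs appears in \cite{Hol23}, where its vertices are counted, and in \cite[Theorem 2.2]{Zan25}, where its facets are counted. We use its full-dimensional cells instead. Adding up sections is Cavalieri's principle, and the resulting sum has the shape of the Lov\'asz extension of a set function \cite{Lov83}; for set functions in the study of ReLU-networks see \cite{GHL25}. The count of the cells is classical. The network that evaluates the sum is the usual register construction \cite{Han19, HS17, KL20}. We prove everything we use.

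What we claim as new is the argument. The bounds of Theorem \ref{thm:main} could also be extracted, up to constants, from \cite[Theorem 2.4]{Kou23}, which even leads to depth $O(k^{n_0+1})$. Our argument reaches that depth too, as we explain at the end of Section \ref{sec:E}.

Because the first part of Theorem \ref{thm:main} has no assumption on the support, it gives a lower bound for the expressive power introduced by Holstermann.

\begin{definition}[\cite{Hol23}, Definition 1.10]
$\mathcal{E}(\mathbf{n})$ is the largest $k$ for which networks of design $\mathbf{n}$ calculate all piecewise affine functions having at most $k$ linear regions.
\end{definition}

\begin{theorem}
\label{thm:E}
If $n_1,\dots,n_L \geq 2n_0+3$, then $\mathcal{E}(\mathbf{n}) \geq (L/2)^{1/(n_0+2)} - 3$.
\end{theorem}

We also recover the two applications in \cite{Hol23}. The approximation rate in $W^{1,1}$ is obtained there from the triangulation inside the proof of Theorem \ref{thm:source}, so we should check that it survives the change of proof.

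\begin{theorem}[sharper version of \cite{Hol23}, Theorem 1.14]
\label{thm:sobolev}
Let $L \geq 1$ and let $f \in W^{1,1}_0([0,1]^{n_0})$ have a Lipschitz continuous derivative. Some network of width $n_0+2$ and depth $L$ calculates a function $g$ with
\begin{align*}
    \|f-g\|_{W^{1,1}([0,1]^{n_0})} \leq C_{n_0} \operatorname{Lip}(Df) L^{-1/n_0}.
\end{align*}
\end{theorem}

The other application concerns the question of \cite{Lu17} whether narrow networks can imitate wide ones efficiently. Vardi, Yehudai and Shamir \cite{VYS22} showed that they can do so approximately. They also gave an exact simulation whose width grows with the depth of the given network. In the following theorem the simulation is exact and the width depends only on $n_0$.

\begin{theorem}[sharper version of \cite{Hol23}, Theorem 1.16]
\label{thm:depth}
Let $f$ be calculated by a network of width $N$ and depth $L$. Then $f$ is calculated by a network of width $2n_0+3$ and depth $O((N+1)^{Ln_0(n_0+2)})$. If $f$ has compact support, then width $n_0+2$ suffices, and the depth can also be taken to be $O(N^{Ln_0(n_0+1)^2})$.
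\end{theorem}

The results of \cite{Hol23} on the maximal number of linear regions and on other activation functions do not depend on Theorem \ref{thm:source} and are not treated here.

\section{\texorpdfstring{A Lower Bound for $\mathcal{E}(\mathbf{n})$}{A Lower Bound for E(n)}}
\label{sec:E}

\subsection{Decomposing into Cells}

Let $f$ be a continuous selection of $\ell_1,\dots,\ell_k$ and put $\ell_0 \coloneqq 0$ and $I \coloneqq \{0,\dots,k\}$. For $S \subseteq I$ consider the convex set
\begin{align*}
    C_S \coloneqq \{(x,t) \in \mathbb{R}^{n_0} \times \mathbb{R} : t < \ell_i(x) \text{ for } i \in S, \ t > \ell_j(x) \text{ for } j \in I \setminus S\}.
\end{align*}
The nonempty sets $C_S$ are called \textit{cells}. Let $\mathcal{S}$ be the family of all $S \notin \{\emptyset, I\}$ with $C_S \neq \emptyset$. For $S \in \mathcal{S}$ put
\begin{align*}
    u_S \coloneqq \min_{i \in S} \ell_i \quad \text{and} \quad v_S \coloneqq \max_{j \in I \setminus S} \ell_j.
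\end{align*}

\begin{lemma}
\label{lem:cells}
There are $\varepsilon_S \in \{-1,0,1\}$ such that
\begin{align*}
    f = \sum_{S \in \mathcal{S}} \varepsilon_S \big(\max\{u_S,v_S\} - v_S\big).
\end{align*}
\end{lemma}

\begin{proof}
The continuous functions $t - f(x)$ and $t$ have no zero on a cell, because $f(x)$ and $0$ are among the numbers $\ell_i(x)$. As cells are convex, both functions have constant sign on each cell. Hence
\begin{align*}
    \chi(x,t) \coloneqq \mathbbm{1}_{t < f(x)} - \mathbbm{1}_{t < 0}
\end{align*}
has a constant value $\varepsilon_S$ on each cell $C_S$. This value is $0$ on $C_\emptyset$, where both indicators are $0$, and on $C_I$, where both are $1$.

Fix any $x$. The cells partition the line $\{x\} \times \mathbb{R}$ apart from the finitely many points $(x,\ell_i(x))$. For $S \in \mathcal{S}$ the cell $C_S$ meets this line in the possibly empty interval $v_S(x) < t < u_S(x)$. Therefore
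\begin{align*}
    f(x) &= \int_{\mathbb{R}} \chi(x,t) \, \mathrm{d}t = \sum_{S \in \mathcal{S}} \varepsilon_S \big(\max\{u_S(x),v_S(x)\} - v_S(x)\big). \qedhere
\end{align*}
\end{proof}

To count the summands, a crude form of the classical bound for hyperplane arrangements is enough.

\begin{lemma}[compare \cite{Mat02}, Section 6.1]
\label{lem:count}
Let $h_1,\dots,h_m: \mathbb{R}^d \to \mathbb{R}$ be affine and call $\{i : h_i(y) > 0\}$ the \emph{pattern} of $y \in \mathbb{R}^d$. At most $(m+1)^d$ patterns occur.
\end{lemma}

\begin{proof}
This is clear if $m = 0$ or $d = 0$. Otherwise, by induction on $m$, the functions $h_1,\dots,h_{m-1}$ have at most $m^d$ patterns. The points with a given pattern form a convex set. So if $h_m$ splits a pattern in two, then $h_m$ is not constant and the pattern occurs on the hyperplane $\{h_m = 0\}$. By induction this happens for at most $m^{d-1}$ patterns. Finally, $m^d + m^{d-1} \leq (m+1)^d$.
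\end{proof}

Each $S \in \mathcal{S}$ is a pattern of the $k+1$ functions $\ell_i(x) - t$ on $\mathbb{R}^{n_0+1}$, so
\begin{align}
\label{eq:count}
    |\mathcal{S}| \leq (k+2)^{n_0+1}.
\end{align}

\subsection{Building the Network}

The functions in Lemma \ref{lem:cells} can be evaluated by updating a single number.

\begin{definition}[\cite{HS17}]
A \textit{max-min string} with $0$ steps is an affine function. A max-min string with $r+1$ steps is a function $\max\{w,a\}$ or $\min\{w,a\}$, where $w$ is a max-min string with $r$ steps and $a$ is affine.
\end{definition}

\begin{lemma}[adaptation of \cite{Han19, HS17}]
\label{lem:network}
A linear combination of max-min strings with $T$ steps in total is calculated on $\mathbb{R}^{n_0}$ by a network of depth $T$ and width $2n_0+3$. On any given compact set, width $n_0+2$ suffices.
\end{lemma}

\begin{proof}
We keep a state $(x,w,s)$, starting from $(x,0,0)$, and treat the strings in turn. At the start of a string we set $w$ to its initial affine function of $x$. At its end we add the required multiple of $w$ to $s$. The output is the final value of $s$. All these operations are affine, so they merge into the affine maps of the network and cost no layer.

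A step replaces $w$ by one of
\begin{align*}
    \max\{w,a(x)\} &= a(x) + \ReLU(w - a(x)), \\
    \min\{w,a(x)\} &= a(x) - \ReLU(a(x) - w).
\end{align*}
This takes one hidden layer. One neuron calculates the displayed $\ReLU$, and each of the $n_0+1$ numbers $y = x_1,\dots,x_{n_0},s$ is carried along by two neurons as $y = \ReLU(y) - \ReLU(-y)$.

In every layer these numbers are continuous functions of $x$. On a compact set they thus have a common lower bound $-B$, and one neuron can carry each of them as $y = \ReLU(y+B) - B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $S \in \mathcal{S}$. The function $v_S$ is a max-min string with at most $k-1$ steps. The function $\max\{u_S,v_S\}$ is a max-min string with $k$ steps: take minima over $S$ first, then maxima over $I \setminus S$. By Lemma \ref{lem:cells} and \eqref{eq:count}, we can apply Lemma \ref{lem:network} to $f$ with
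\begin{align*}
    T \leq (2k-1)(k+2)^{n_0+1} \leq 2k(k+2)^{n_0+1} - 2.
\end{align*}
This proves the first claim with two layers to spare.

Now let $f$ vanish outside $(-R,R)^{n_0}$. We use the two spare layers, with $n_0$ neurons each, to replace every input coordinate $x_i$ by
\begin{align*}
    \max\{-R,\min\{x_i,R\}\} = \ReLU\big(2R - \ReLU(R - x_i)\big) - R.
\end{align*}
This fixes the points of $[-R,R]^{n_0}$ and sends all other points to its boundary, so it does not change the value of $f$. On this cube Lemma \ref{lem:network} needs only width $n_0+2$.
\end{proof}

This completes the proof of Theorem \ref{thm:source}. The bound for $\mathcal{E}(\mathbf{n})$ follows by solving for $k$.

\begin{proof}[Proof of Theorem \ref{thm:E}]
Let $k \coloneqq \lfloor (L/2)^{1/(n_0+2)} \rfloor - 2$. We may assume $k \geq 1$. Then $2k(k+2)^{n_0+1} \leq 2(k+2)^{n_0+2} \leq L$, so Theorem \ref{thm:main} gives $\mathcal{E}(\mathbf{n}) \geq k$.
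\end{proof}

Although we will not need it, one can save a factor of $k$ in the depth. Remove repetitions from $\ell_0,\dots,\ell_k$. A cell is already cut out by the inequalities that belong to its facets. Thus Lemma \ref{lem:cells} stays true if $u_S$ and $v_S$ involve only those $\ell_i$ whose graph contains a facet of $C_S$. Both lists remain nonempty because the vertical sections of $C_S$ are bounded. By Lemma \ref{lem:count}, applied to the differences $\ell_j - \ell_i$ with $j \neq i$, the graph of $\ell_i$ contains at most $(k+1)^{n_0}$ facets. Each facet belongs to two cells and costs at most two steps in each of them. This gives $T \leq 4(k+1)^{n_0+1}$.

\section{Approximation in the Sobolev Norm}

On a regular grid all hat functions are translates of a single one, so we have to apply Lemma \ref{lem:cells} only once.

\begin{proof}[Proof of Theorem \ref{thm:sobolev}]
As in \cite{Hol23}, we use the standard triangulation of $\mathbb{R}^{n_0}$ \cite{Kuh60}. It has one simplex for each $z \in \mathbb{Z}^{n_0}$ and each permutation $\pi$, with vertices
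\begin{align*}
    z, \quad z + e_{\pi(1)}, \quad \dots, \quad z + e_{\pi(1)} + \dots + e_{\pi(n_0)}.
\end{align*}
Let $\varphi$ be affine on each simplex, equal to $1$ at the origin and equal to $0$ at all other vertices. It is a continuous selection of finitely many affine functions. By Lemma \ref{lem:cells} it is a linear combination of max-min strings with at most $c$ steps in total, where $c \geq 1$ depends only on $n_0$. Put $M \coloneqq \lfloor (L/c)^{1/n_0} \rfloor + 1$ and
\begin{align*}
    g(x) \coloneqq \sum_{z \in \{1,\dots,M-1\}^{n_0}} f(z/M) \, \varphi(Mx - z).
\end{align*}
This is a linear combination of max-min strings with at most $c(M-1)^{n_0} \leq L$ steps. By Lemma \ref{lem:network}, a network of width $n_0+2$ and depth $L$ calculates $g$ on $[0,1]^{n_0}$.

Scale the triangulation by $1/M$ and let $\Delta \subseteq [0,1]^{n_0}$ be one of its simplices. Then $g$ is affine on $\Delta$. Since $f$ vanishes on the boundary of the cube, $g$ agrees with $f$ at all vertices of $\Delta$. For each $i$ the simplex has an edge parallel to $e_i$. By the mean value theorem, the constant value of $\partial_i g$ on $\Delta$ equals $\partial_i f$ at some point of that edge. As $\Delta$ has diameter $\sqrt{n_0}/M$, we get
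\begin{align*}
    |\partial_i f - \partial_i g| \leq \sqrt{n_0} \operatorname{Lip}(Df) M^{-1}
\end{align*}
inside $\Delta$. Integrating from a vertex gives $|f-g| \leq n_0^{3/2} \operatorname{Lip}(Df) M^{-2}$ on $\Delta$. The claim follows from $M \geq \max\{1, (L/c)^{1/n_0}\}$.
\end{proof}

\section{Trading Width for Depth}

To apply Theorem \ref{thm:main} to a wide network we only have to count its affine pieces. We use the familiar layer-by-layer count of activation patterns \cite{Rag17}, which is another application of Lemma \ref{lem:count}.

\begin{proof}[Proof of Theorem \ref{thm:depth}]
Call a neuron active at $x$ if its input is positive. Prescribe the active neurons in the first $l-1$ hidden layers. On the set of $x$ that obey this prescription, the inputs of layer $l$ agree with at most $N$ fixed affine functions of $x$. By Lemma \ref{lem:count} there are at most $(N+1)^{n_0}$ possibilities for the set of active neurons in layer $l$.

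For the whole network this leaves at most $k \coloneqq (N+1)^{Ln_0}$ possibilities, and for each of them the output agrees with one affine function. Hence $f$ is a continuous selection of $k$ affine functions. Theorem \ref{thm:main} gives both widths with depth $O((N+1)^{Ln_0(n_0+2)})$.

It remains to check the bound $O(N^{Ln_0(n_0+1)^2})$ with a constant independent of $L$. For $N \geq 3$ it follows from $N+1 \leq N^{4/3}$ and $\frac{4}{3}(n_0+2) \leq (n_0+1)^2$. For $N = 2$ the given network is narrow enough and has depth $L \leq 2^L$. For $N = 1$ the function $f$ is monotone along every line, so compact support forces $f = 0$.
\end{proof}

\end{document}
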